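# All Constraints on the Integrated Cumulants of Partially Observed Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated covariance of a partially observed linear Hawkes process is known to lie in the linear structural equation model of its latent projection. We replace this necessary condition on second moments by a necessary and sufficient condition on the integrated cumulants up to any order. Cycles and any finite number of hidden processes are allowed. The result gives all equality constraints of a graph. A graph on $k\ge2$ nodes has such a constraint exactly when two distinct nodes are not joined by a bidirected edge, and it then has one of order at most $4k-3$. Linear growth of this order is unavoidable. We also derive inequality constraints and determine when the model of one graph contains that of another. Distinct latent projections have distinct models at order four, and order three is not enough.

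**Keywords:** equality constraints, inequality constraints, linear Hawkes processes, latent projection, model equivalence

## 1. Introduction

A causal graph with hidden nodes can be tested only through the restrictions it places on observable quantities. For discrete Bayesian networks, Evans (2018) found all equality constraints, and Rosset et al. (2018) showed that the marginal model is semialgebraic. Such models also satisfy inequalities (Pearl, 1995), which complicates the comparison of different graphs (Evans, 2016; Ansanelli et al., 2024).

For linear Hawkes processes, Mogensen (2022, Theorem 4 and Corollary 6) proved that the observed integrated covariance is the covariance of a linear structural equation model (SEM) on the latent projection. This gives constraints beyond those of local independence (Mogensen and Hansen, 2020). Later work uses second moments for instrumental variable methods (Mogensen, 2023) and for rank tests under a common decay function (Jin and Huang, 2026). Achab et al. (2018) use third cumulants under full observation, and Jung and Lee (2026) use them with one hidden signal in dimensions two and three. Petrillo (2026) determines when a univariate Hawkes process is a Cox process. These papers do not describe the set of cumulants that a given latent projection allows.

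In this paper, we describe that set exactly, for every graph and every order (Theorem 3). Mogensen's theorem follows from the necessity part at order two. The sufficiency part lets us prove that a family of constraints is complete. We show that the SEM constraints are the only equality constraints on the covariance, and we characterize those of higher order (Theorems 7 and 8). We then give a graphical criterion for inclusion between models (Theorem 13). It shows that four orders of cumulants distinguish the models of any two latent projections, loops included.

The longer computations are deferred to Appendices A and B.

## 2. Hawkes Processes

Let $V=O\,\dot\cup\,U$ be finite. The coordinates in $O$ are observed, those in $U$ are hidden, and $k=|O|$. We consider stationary point processes in which coordinate $\beta$ has intensity

$$\mu_\beta+\sum_{\alpha\in V}\int_{-\infty}^t\phi_{\beta\alpha}(t-s)\,dN^\alpha_s .$$

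Here $\mu_\beta\ge0$, and $\phi_{\beta\alpha}$ is nonnegative, continuous on $(0,\infty)$ and zero elsewhere. Put $\Phi_{\beta\alpha}=\int\phi_{\beta\alpha}$. As in Mogensen (2022), we assume that the spectral radius satisfies $\rho(\Phi)<1$ and that all mean rates are positive.

**Cluster Representation** Roots of type $v$ arrive as independent Poisson processes with rates $\mu_v$. Each event of type $\alpha$ has independent Poisson numbers of children, with mean $\Phi_{\beta\alpha}$ for type $\beta$ (Hawkes and Oakes, 1974). Let $S_v\in\mathbb N^O$ count the observed events of a tree rooted at type $v$, including the root if $v\in O$. The trees are subcritical with Poisson offspring, so their sizes have exponential moments near zero.

**Integrated Cumulants** For a multi-index $m\in\mathbb N^O\setminus\{0\}$, consider the joint cumulant in which the count $N^\alpha(0,T]$ occurs $m_\alpha$ times. The *integrated cumulant* $\kappa_m$ is the limit of this cumulant divided by $T$. Its order is $|m|=\sum_\alpha m_\alpha$. We also write indices as lists, as in $\kappa_{\alpha\alpha\beta}$. The first two orders are the mean vector $\lambda$ and the integrated covariance $\Sigma$, and we set $\Lambda=\operatorname{diag}(\lambda)$. The generating function is

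$$K(\theta)=\sum_{m}\kappa_m\frac{\theta^m}{m!}=\sum_{v\in V}\mu_v\left(Ee^{\theta\cdot S_v}-1\right),\tag{1}$$

see Jovanović et al. (2015). Indeed, by Campbell's formula, a tuple of events from one tree that spans a time $D$ contributes $(T-D)_+$ to the cumulant, and $(T-D)_+/T$ increases to one.

### 2.1. Graphical Representation

The causal graph has an edge $\alpha\to\beta$ when $\Phi_{\beta\alpha}>0$. For $v\in V$, let $O(v)$ be the set of observed nodes reached from $v$ by a directed walk of positive length whose interior nodes are hidden. The *latent projection* (Verma and Pearl, 1990; Mogensen and Hansen, 2020) is the directed mixed graph on $O$ with $\alpha\to\beta$ if $\beta\in O(\alpha)$, and with $\alpha\leftrightarrow\beta$ if $\alpha,\beta\in O(u)$ for some $u\in U$. Both rules allow $\alpha=\beta$. In particular, $\alpha\leftrightarrow\alpha$ means that $\alpha$ has a hidden parent.

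From now on, a *graph* is a directed mixed graph on $O$ in which $\alpha\leftrightarrow\beta$ implies $\alpha\leftrightarrow\alpha$. These are exactly the latent projections, since each bidirected edge can be realized by its own hidden node. A *clique* is a set $C\subseteq O$ with $\alpha\leftrightarrow\beta$ for all $\alpha,\beta\in C$, equal or not. We write $\operatorname{ch}(\alpha)=\{\beta:\alpha\to\beta\}$. An extra index $0$ stands for the source of the roots, with

$$O_0=O\cup\{0\},\qquad \operatorname{ch}(0)=O,\qquad\Phi_{v0}=\mu_v,\qquad\lambda_0=1.$$

**Definition 1 (Marginal model)** *The model $\mathcal M_r(\mathcal G)$ is the set of arrays $(\kappa_m)_{1\le|m|\le r}$ generated by Hawkes processes, with any finite $U$, whose latent projection is a subgraph of $\mathcal G$.*

Requiring the projection to equal $\mathcal G$ gives a set with the same closure, because missing edges can be added with arbitrarily small weights.

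## 3. Representation of the Marginal Model

The set $\mathcal M_r(\mathcal G)$ is a union over hidden networks of unbounded size and depth. We show that such a network acts on the cumulants only through $k+1$ power series of the following kind.

**Definition 2 (Admissible family)** *A family $(\psi_a)_{a\in O_0}$ of formal power series in $y=(y_\alpha)_{\alpha\in O}$ is* admissible *for $\mathcal G$ if*

$$\psi_a(y)=d_a\cdot y+\int\left(e^{z\cdot y}-1\right)\nu_a(dz).\tag{2}$$

*Here $d_a\ge0$ vanishes outside $\operatorname{ch}(a)$. The measure $\nu_a$ is nonnegative, has finite moments of all positive integer orders, and lives on the nonzero vectors $z\ge0$ whose support is a clique contained in $\operatorname{ch}(a)$.*

We write $\psi=(\psi_\alpha)_{\alpha\in O}$ and $\Xi_{\beta\alpha}=\partial_\beta\psi_\alpha(0)$. Logarithms and exponentials of vectors act coordinatewise. The symbol $\equiv_r$ denotes equality of all terms of degree at most $r$.

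### 3.1. Marginalization

**Theorem 3** *Let $\mathcal G$ be a graph and $r\ge1$. Let $n_r$ be the number of multi-indices with $1\le|m|\le r$ whose support is a clique. For a real array $\kappa=(\kappa_m)_{1\le |m|\le r}$ with positive first-order entries, put $K(\theta)=\sum\kappa_m\theta^m/m!$. The following are equivalent.*

*(i) $\kappa\in\mathcal M_r(\mathcal G)$.*

*(ii) There is an admissible family with $\rho(\Xi)<1$ such that*

$$K\big(\log(1+y)-\psi(y)\big)\equiv_r\psi_0(y).\tag{3}$$

*(iii) $\kappa$ is generated by a Hawkes process whose latent projection is a subgraph of $\mathcal G$, which has at most $(k+1)n_r$ hidden nodes, and in which each hidden node has either no parent or a single, observed parent.*

*Moreover, $\mathcal M_r(\mathcal G)$ is semialgebraic.*

**Proof** The argument of $K$ in (3) has linear part $(I-\Xi^T)y$. Whenever $I-\Xi$ is invertible, (3) therefore determines $\kappa$ as a rational function of the coefficients of degree at most $r$ of the $\psi_a$. The denominators are powers of $\det(I-\Xi)$.

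*(i) implies (ii).* In a tree rooted at $u\in U$, let $H_u\in\mathbb N^U$ count the hidden events that have no observed ancestor, including the root. Put $Z_u=\Phi_{OU}H_u$. Given $H_u$, the numbers of observed children of these events are independent Poisson variables with mean vector $Z_u$. Each such child starts an independent tree. With $y_\alpha=Ee^{\theta\cdot S_\alpha}-1$ and $\theta$ near zero, this gives

$$Ee^{\theta\cdot S_u}=Ee^{Z_u\cdot y}.$$

For $a\in O_0$, define

$$\psi_a(y)=\sum_{\beta\in O}\Phi_{\beta a}y_\beta+\sum_{u\in U}\Phi_{ua}\left(Ee^{Z_u\cdot y}-1\right).\tag{4}$$

The support of $Z_u$ lies in the clique $O(u)$, and $\Phi_{ua}>0$ implies $O(u)\subseteq\operatorname{ch}(a)$. The family is therefore admissible.

Conditioning on the children of an observed root, and using (1), we obtain

$$1+y_\alpha=e^{\theta_\alpha+\psi_\alpha(y)},\qquad K(\theta)=\psi_0(y),\tag{5}$$

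where $K$ is now the full generating function. Since $EH_u$ is column $u$ of $(I-\Phi_{UU})^{-1}$,

$$\Xi=\Phi_{OO}+\Phi_{OU}(I-\Phi_{UU})^{-1}\Phi_{UO}.$$

For nonnegative $\Phi$ with $\rho(\Phi)<1$, this matrix satisfies $\rho(\Xi)<1$ (Mogensen, 2022, Lemma 5). Hence $y\mapsto\theta=\log(1+y)-\psi(y)$ is locally invertible, and (3) holds as an exact identity between convergent series.

*(ii) implies (iii).* A monomial $z^m$ vanishes $\nu_a$-almost everywhere unless the support of $m$ is a clique. Applying Lemma 4 below to the remaining $n_r$ monomials gives

$$\psi_a(y)\equiv_r d_a\cdot y+\sum_i c_{ai}\left(e^{z_{ai}\cdot y}-1\right).$$

The sum has at most $n_r$ terms, each $c_{ai}$ is positive, and each $z_{ai}\ge0$ is supported on a clique in $\operatorname{ch}(a)$. Introduce one hidden node $u=(a,i)$ for each term, and set

$$\Phi_{Oa}=d_a,\qquad\Phi_{ua}=c_{ai},\qquad\Phi_{Ou}=z_{ai}.$$

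All other entries are zero, and the entries with $a=0$ are the baselines. Take $\phi_{\beta\alpha}(t)=\Phi_{\beta\alpha}e^{-t}$ for $t>0$. The latent projection is a subgraph of $\mathcal G$. We have $\Phi_{UU}=0$ and $\Xi=\Phi_{OO}+\Phi_{OU}\Phi_{UO}$.

Suppose that $\rho=\rho(\Phi)\ge1$, and let $x\ge0$ be an eigenvector for $\rho$. Then $\Phi_{UO}x_O=\rho x_U\ge x_U$, so $x_O\neq0$ and

$$\Xi x_O\ge\Phi_{OO}x_O+\Phi_{OU}x_U=\rho x_O\ge x_O.$$

This contradicts $\Xi^n\to0$. The process is thus stable. Its series (4) agree with the given ones through degree $r$, so by the first paragraph its cumulants are $\kappa$. Its observed mean rates are then positive, and so are the hidden rates $c_{ai}\lambda_a$.

Clearly (iii) implies (i). Finally, (iii) exhibits $\mathcal M_r(\mathcal G)$ as a finite union of rational images of semialgebraic sets. It is semialgebraic by the Tarski–Seidenberg theorem. ∎

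**Finitely Many Atoms** The proof used the following classical result.

**Lemma 4 (Richter, 1957; Schmüdgen, 2017, Theorem 1.24)** *If $g_1,\dots,g_n$ are real integrable functions on a measure space $(X,\nu)$, there is a nonnegative combination of at most $n$ point masses on $X$ that gives every $g_j$ the same integral as $\nu$.*

Fixed-point equations such as (5), and the removal of types from a branching process, are standard (Good, 1960; Miermont, 2008). Rosset et al. (2018) bound hidden state spaces by a related convexity argument. The specific point here is that the first observed descendants of a hidden event are *mixed Poisson*. Each atom of the mixing law can then be realized by a single hidden Hawkes coordinate.

### 3.2. Mean and Covariance

Put $\hat\psi_a(s)=\psi_a(e^s-1)$, $\theta(s)=s-\hat\psi(s)$ and $\Xi(s)_{\beta\alpha}=\partial_\beta\hat\psi_\alpha(s)$. Differentiating $K(\theta(s))=\hat\psi_0(s)$ once and twice gives

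$$(I-\Xi(s))\nabla K=\nabla\hat\psi_0,\qquad (I-\Xi(s))\,\nabla^2K\,(I-\Xi(s))^T=\nabla^2\hat\psi_0+\sum_{\alpha\in O}(\partial_\alpha K)\nabla^2\hat\psi_\alpha,\tag{6}$$

where the derivatives of $K$ are evaluated at $\theta(s)$. Admissibility implies

$$\partial_\alpha\partial_\beta\hat\psi_a=0\quad\text{for all }a\in O_0,\text{ if }\alpha\ne\beta\text{ and }\alpha\not\leftrightarrow\beta.\tag{7}$$

We have $\nabla^2\hat\psi_a(0)=\nabla^2\psi_a(0)+\operatorname{diag}\nabla\psi_a(0)$. With $R=(I-\Xi)^{-1}$, Equation (6) at zero therefore reads

$$(I-\Xi)\lambda=\nabla\psi_0(0),\qquad\Sigma=R(\Lambda+Q)R^T,\qquad Q=\sum_{a\in O_0}\lambda_a\nabla^2\psi_a(0).\tag{8}$$

This recovers Mogensen's theorem, with his $\Theta$ equal to $\Lambda+Q$. A matrix is *completely positive* if it is a finite sum $\sum_i q_iq_i^T$ with $q_i\ge0$. That $Q$ has this property can also be read from his proof. We can now add the converse.

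**Corollary 5** *Let $\lambda>0$. The pair $(\lambda,\Sigma)$ is generated by a process with positive observed baselines and latent projection contained in $\mathcal G$ if and only if*

$$\Sigma=(I-\Xi)^{-1}(\Lambda+Q)(I-\Xi)^{-T},$$

*where $\Xi\ge0$, $\Xi\lambda<\lambda$ entrywise, $Q$ is completely positive, $\Xi_{\beta\alpha}=0$ whenever $\alpha\not\to\beta$, and $Q_{\alpha\beta}=0$ whenever $\alpha\not\leftrightarrow\beta$. The last two conditions include $\alpha=\beta$.*

**Proof** Necessity follows from (8), since $\nabla\psi_0(0)\ge\mu_O$, and $\nabla^2\psi_a(0)=\int zz^T\nu_a(dz)$ is completely positive by Lemma 4.

Conversely, $\Xi\lambda<\lambda$ implies $\rho(\Xi)<1$. Write $Q=\sum_i q_iq_i^T$. The support of each $q_i$ is a clique. Take $\psi_\alpha(y)=\sum_\beta\Xi_{\beta\alpha}y_\beta$ and

$$\psi_0(y)=\Big((I-\Xi)\lambda-t^{-1}\sum_iq_i\Big)\cdot y+t^{-2}\sum_i\left(e^{tq_i\cdot y}-1\right).$$

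For large $t$, the vector in the first term is positive. It becomes the vector of observed baselines in the construction of Theorem 3, and (8) gives the required mean and covariance. ∎

**Example 6** *Let $\mathcal G$ be the bidirected five-cycle with its bidirected loops. Let $\Sigma$ have unit diagonal, entries $3/5$ on the cycle, and zeros elsewhere. This matrix is nonnegative and positive definite, so it satisfies the conclusion of Mogensen's theorem. In $\mathcal M_2(\mathcal G)$, however, $\Sigma=\Lambda+\sum_i q_iq_i^T$ and each $q_i$ has at most two nonzero entries. The trace is then at least the sum of the off-diagonal entries. Here these are $5$ and $6$, so no Hawkes process with this graph generates $\Sigma$.*

If $\mathcal G$ has all bidirected edges and no directed edges, then $(\mathbf 1,I+Q)\in\mathcal M_2(\mathcal G)$ exactly when $Q$ is completely positive. Deciding complete positivity is NP-hard (Dickinson and Gijben, 2014), and hence so is deciding membership in the marginal model.

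## 4. Equality Constraints

An *equality constraint of order at most $r$* is a polynomial that vanishes on $\mathcal M_r(\mathcal G)$. Let $L_r(a)$ be the linear span of the monomials $y^m$ with $1\le|m|\le r$ and support in $\operatorname{ch}(a)$ such that either $|m|=1$ or the support is a clique.

### 4.1. Completeness

The linear SEM of $\mathcal G$ consists of the matrices $(I-\Gamma)^{-1}\Omega(I-\Gamma)^{-T}$. Here $\Gamma$ is real, has zero diagonal and is supported on the directed edges. The matrix $\Omega$ is positive definite, with off-diagonal entries supported on the bidirected edges.

**Theorem 7** *(a) A polynomial vanishes on $\mathcal M_r(\mathcal G)$ if and only if it vanishes at the solution $\kappa$ of (3) for all $\psi_a\in L_r(a)$ with $\det(I-\Xi)\neq0$.*

*(b) A polynomial $P$ in $\Sigma$ alone is an equality constraint if and only if it vanishes on the linear SEM of $\mathcal G$. In that case, every process whose latent projection is contained in $\mathcal G$ satisfies $P(\nabla^2K(\theta))=0$ for all $\theta$ near zero.*

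**Proof** (a) The truncations at degree $r$ of the series (2) form a convex cone in $L_r(a)$. Suppose that a linear functional $\ell$ on $L_r(a)$ vanishes on this cone. Then $\ell(y_\beta)=0$ for $\beta\in\operatorname{ch}(a)$. For each clique $C\subseteq\operatorname{ch}(a)$, the polynomial

$$\sum_{\operatorname{supp}m\subseteq C}\ell(y^m)\,z^m/m!$$

vanishes for all $z\in[0,\infty)^C$, so its coefficients are zero. Thus $\ell=0$, and the cone has nonempty interior in $L_r(a)$.

Choose interior points of the $k+1$ cones, and scale those with $a\ne0$ so that $\rho(\Xi)<1$. Then $\lambda=R\nabla\psi_0(0)>0$. By Theorem 3, the rational map defined by (3) sends a nonempty open subset of $\prod_aL_r(a)$ into $\mathcal M_r(\mathcal G)$. Its image also contains $\mathcal M_r(\mathcal G)$. A rational function that vanishes on an open set vanishes identically, which proves (a).

(b) Given SEM parameters $(\Gamma,\Omega)$, let $\lambda$ be the diagonal of $\Omega$. Put

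$$\psi_\alpha(y)=\sum_\beta\Gamma_{\beta\alpha}y_\beta,\qquad\psi_0(y)=\big((I-\Gamma)\lambda\big)\cdot y+\tfrac12y^T(\Omega-\Lambda)y.$$

These polynomials lie in the spaces $L_2(a)$. The algebraic identity (8) shows that they produce the SEM covariance. By (a), every constraint on $\Sigma$ vanishes on the SEM.

Conversely, take a process with projection contained in $\mathcal G$. For small $s$, write $I-\Xi(s)=D(s)(I-\Gamma(s))$, where $D(s)$ is diagonal and $\Gamma(s)$ has zero diagonal. The matrix $\nabla^2K(\theta(s))$ is positive definite for small $s$. By (6) and (7), it lies in the SEM with coefficient matrix $\Gamma(s)$. ∎

By (a), the ideal of all constraints of a given order is prime and can be computed by elimination from (3). By (b), each SEM constraint yields constraints of higher order through differentiation in $\theta$.

### 4.2. Constraints beyond the Linear SEM

A graph can have equality constraints even when its SEM has none. The next result determines which graphs have any.

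**Theorem 8** *Let $k\ge2$. If all bidirected edges are present, $\mathcal G$ has no nonzero equality constraint of any order. Otherwise it has one of order at most $4k-3$. The graph that has every edge except $1\leftrightarrow2$ has none of order at most $2k-1$.*

No fixed order therefore reveals an equality constraint in every graph that has one. For an important class of graphs, order three is enough. Call a graph *bow-free acyclic* if, after deleting loops, it has no directed cycle and no pair joined by both a directed and a bidirected edge.

**Proposition 9** *Two bow-free acyclic graphs with the same equality constraints of order at most three have the same edges between distinct nodes.*

Wang and Drton (2023) recover bow-free graphs in linear non-Gaussian SEMs, and Proposition 9 is a counterpart for Hawkes processes. It needs a separate proof because the higher cumulants in (3) are not parametrized as in a linear SEM.

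**Example 10** *Let $O=\{\alpha,\beta\}$, with the edge $\alpha\to\beta$ and all four loops. The SEM imposes no constraint. The proof of Proposition 9 gives*

$$\kappa_{\alpha\alpha\beta}\,\kappa_{\alpha\alpha}=\kappa_{\alpha\beta}\,\kappa_{\alpha\alpha\alpha},$$

*whatever hidden network mediates the edges. This identity can fail if $\alpha\to\beta$ is reversed or replaced by $\alpha\leftrightarrow\beta$.*

## 5. Inequality Constraints

By Theorem 8, equality constraints say nothing about the directed edges when all bidirected edges are present. Inequalities do.

### 5.1. Missing Edges

**Proposition 11** *Let $\alpha\neq\beta$ and $\alpha\not\to\beta$ in $\mathcal G$. Whatever the other edges are, every point of $\mathcal M_2(\mathcal G)$ satisfies*

$$\Sigma_{\alpha\beta}\le\sum_{\gamma\ne\alpha,\beta}\frac{\Sigma_{\alpha\gamma}\Sigma_{\gamma\beta}}{\lambda_\gamma}+\sqrt{(\Sigma_{\alpha\alpha}-\lambda_\alpha)\,\Sigma_{\beta\beta}}.\tag{9}$$

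**Proof** Put $E=R-I\ge0$. By (8),

$$\Sigma_{\alpha\beta}-\lambda_\alpha R_{\beta\alpha}=(E\Lambda R^T+RQR^T)_{\alpha\beta},\qquad(E\Lambda E^T+RQR^T)_{\alpha\alpha}\le\Sigma_{\alpha\alpha}-\lambda_\alpha.$$

The Cauchy–Schwarz inequality for the form $\Lambda\oplus Q$ bounds the first expression by the square root in (9).

The entry $R_{\beta\alpha}$ is the sum of the weights of the directed walks from $\alpha$ to $\beta$. Each such walk visits a third node, so $R_{\beta\alpha}\le\sum_{\gamma\ne\alpha,\beta}R_{\beta\gamma}R_{\gamma\alpha}$. Finally, (8) gives $\lambda_\gamma R_{\beta\gamma}\le\Sigma_{\gamma\beta}$ and $\lambda_\alpha R_{\gamma\alpha}\le\Sigma_{\alpha\gamma}$. ∎

For the other kinds of edge we use the *factorial cumulants* $f_m=\partial^mF(0)$, where $F(w)=K(\log(1+w))$. Up to each order, they are an invertible linear transform of the $\kappa_m$. For independent Poisson processes, $f_m=0$ when $|m|\ge2$.

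**Proposition 12** *There are constants $c,\varepsilon_0>0$, depending only on $k$, with the following property. Suppose that $\kappa\in\mathcal M_4(\mathcal G)$, that $\lambda\in[1/2,2]^O$, and that $\varepsilon=\max_{2\le|m|\le4}|f_m|\le\varepsilon_0$.*

*(a) If $\alpha\ne\beta$ and $\alpha\not\leftrightarrow\beta$, then $f_{\alpha\alpha\beta}\le f_{\alpha\alpha}+c\varepsilon^2$.*

*(b) If $\alpha\not\leftrightarrow\alpha$, then $f_{\alpha\alpha\alpha}\le c\varepsilon^2$.*

*(c) If $\alpha\not\to\alpha$, then $f_{\alpha\alpha\alpha}\le\sqrt{f_{\alpha\alpha}f_{\alpha\alpha\alpha\alpha}}+c\varepsilon^2$.*

*(d) If $\alpha\not\to\alpha$ and $\alpha\not\leftrightarrow\alpha$, then $f_{\alpha\alpha}\le c\varepsilon^2$.*

### 5.2. Inclusion and Equivalence of Models

**Theorem 13** *Let $\mathcal G$ and $\mathcal H$ be graphs on $O$, and let $r\ge4$. The following are equivalent.*

*(i) $\mathcal M_r(\mathcal G)\subseteq\mathcal M_r(\mathcal H)$.*

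*(ii) $\mathcal M_4(\mathcal G)$ is contained in the Euclidean closure of $\mathcal M_4(\mathcal H)$.*

*(iii) Every edge of $\mathcal G$ is in $\mathcal H$, except possibly loops $\alpha\to\alpha$ for which $\alpha\leftrightarrow\alpha$ is in $\mathcal H$ but not in $\mathcal G$.*

*In particular, $\mathcal M_r(\mathcal G)=\mathcal M_r(\mathcal H)$ only if $\mathcal G=\mathcal H$. This last statement fails at $r=3$, for every $k\ge1$.*

**Proof** Dropping the higher orders shows that (i) implies (ii).

Assume that (iii) fails. We give points of $\mathcal M_4(\mathcal G)$ that strictly violate an inequality for $\mathcal H$. By continuity, they lie outside the closure of $\mathcal M_4(\mathcal H)$.

Suppose first that an edge $\alpha\to\beta$ with $\alpha\ne\beta$ is in $\mathcal G$ but not in $\mathcal H$. Take no hidden nodes, unit baselines, $\Phi_{\beta\alpha}=1$, and no other edges. The left side of (9) is one and the right side is zero.

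Otherwise, one of the four rows below applies. Start from $\psi_0=\sum_\gamma y_\gamma$ and $\psi=0$, and add the indicated term, with $t>0$ small.

| In $\mathcal G$ | Not in $\mathcal H$ | Added term | Values up to $O(t^2)$ |
|---|---|---|---|
| $\alpha\leftrightarrow\beta$, $\alpha\ne\beta$ | $\alpha\leftrightarrow\beta$ | $t(e^{2y_\alpha+2y_\beta}-1)$ in $\psi_0$ | $f_{\alpha\alpha\beta}=8t$, $f_{\alpha\alpha}=4t$ |
| $\alpha\leftrightarrow\alpha$ | $\alpha\leftrightarrow\alpha$ | $t(e^{y_\alpha}-1)$ in $\psi_0$ | $f_{\alpha\alpha\alpha}=t$ |
| both loops at $\alpha$ | $\alpha\to\alpha$ | $t(e^{y_\alpha}-1)$ in $\psi_\alpha$ | $f_{\alpha\alpha}=3t$, $f_{\alpha\alpha\alpha}=4t$, $f_{\alpha\alpha\alpha\alpha}=5t$ |
| $\alpha\to\alpha$ | both loops at $\alpha$ | $ty_\alpha$ in $\psi_\alpha$ | $f_{\alpha\alpha}=2t$ |

Each family is admissible for $\mathcal G$. In the first two rows, $F=\psi_0$. In the last two, (5) gives

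$$F(w)=\sum_\gamma w_\gamma+(1+w_\alpha)\psi_\alpha(w)+O(t^2).$$

This verifies the last column. In all rows, $\lambda\to\mathbf 1$ and $\varepsilon=O(t)$. Since $4>\sqrt{15}$, the four rows strictly violate parts (a) to (d) of Proposition 12, respectively, when $t$ is small. Hence (ii) implies (iii).

Now assume (iii). Replace each exceptional loop $\alpha\to\alpha$ of $\mathcal G$ by $\alpha\leftrightarrow\alpha$, one at a time. By Lemma 14 in Appendix A, each replacement can only enlarge the model. The final graph is a subgraph of $\mathcal H$, which gives (i).

If the two models are equal, (iii) holds in both directions. The graphs then have the same bidirected edges, so there are no exceptional loops, and $\mathcal G=\mathcal H$. Lemma 15 shows the failure at order three. ∎

## 6. Conclusion

Equation (3) gives the exact set of integrated cumulants compatible with a latent projection, at every finite order. Its linear relaxation gives all equality constraints. Its positivity conditions separate the models of all graphs at order four. Up to a fixed order, a bounded number of hidden processes with no edges between them can replace any hidden network.

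Theorem 13 compares models, and distinct models may overlap. It does not assert that the cumulants of every individual process determine its graph. We have also not classified general graphs by their equality constraints alone, or found the exact worst-case order between $2k$ and $4k-3$ in Theorem 8.

## References

M. Achab, E. Bacry, S. Gaïffas, I. Mastromatteo, and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. *Journal of Machine Learning Research*, 18(192), 2018.

M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.

C. Brito and J. Pearl. A new identification condition for recursive models with correlated errors. *Structural Equation Modeling*, 9, 2002.

P. J. C. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications*, 57, 2014.

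R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

I. J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 1974.

S. Jin and B. Huang. Causal structure learning in Hawkes processes with complex latent confounder networks. *ICLR*, 2026. arXiv:2508.11727.

S. Jovanović, J. Hertz, and S. Rotter. Cumulants of Hawkes point processes. *Physical Review E*, 91, 2015.

J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.

G. Miermont. Invariance principles for spatial multitype Galton–Watson trees. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 2008.

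S. W. Mogensen. Equality constraints in linear Hawkes processes. *Conference on Causal Learning and Reasoning*, 2022.

S. W. Mogensen. Instrumental processes using integrated covariances. *Conference on Causal Learning and Reasoning*, 2023.

S. W. Mogensen and N. R. Hansen. Markov equivalence of marginalized local independence graphs. *Annals of Statistics*, 48, 2020.

A. G. Pakes. Lambert's W, infinite divisibility and Poisson mixtures. *Journal of Mathematical Analysis and Applications*, 378, 2011.

J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908, 2026.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, 3, 1957.

D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

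K. Schmüdgen. *The Moment Problem*. Springer, 2017.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

Y. S. Wang and M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. *Journal of Machine Learning Research*, 24, 2023.

## Appendix A. Loops

The first lemma rests on the known Bernstein property of the Lambert function (Pakes, 2011), which we verify in the form needed. A related fact is that a univariate exponential Hawkes process is a Cox process (Petrillo, 2026).

**Lemma 14** *Suppose that $\mathcal G$ contains $\alpha\to\alpha$ but not $\alpha\leftrightarrow\alpha$. Let $\mathcal G'$ be obtained by replacing the first loop with the second. Then $\mathcal M_r(\mathcal G)\subseteq\mathcal M_r(\mathcal G')$ for every $r$.*

**Proof** Take an admissible family for $\mathcal G$ that satisfies (3). No clique contains $\alpha$, so $\psi_a=p_ay_\alpha+\chi_a$, where $p_a\ge0$ and $\chi_a$ does not involve $y_\alpha$. Put $p=p_\alpha=\Xi_{\alpha\alpha}<1$. Change the variable $y_\alpha$ to $x$ by

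$$1+x=(1+y_\alpha)e^{-py_\alpha},$$

and write the inverse as $y_\alpha=Y(x)$. Then $\log(1+y_\alpha)-\psi_\alpha=\log(1+x)-\chi_\alpha$. Hence (3) holds with the same $K$ for the family

$$\psi'_\alpha=\chi_\alpha,\qquad\psi'_a=p_aY(x)+\chi_a\quad(a\ne\alpha).$$

To check admissibility, put $B(t)=-Y(-t)$. It solves $t=1-(1-B)e^{pB}$, so it extends analytically to $[0,\infty)$, with $B\ge0$ and

$$B'=h(B),\qquad h(b)=\frac{e^{-pb}}{1-p+pb}.$$

The function $h$ is completely monotone on $[0,\infty)$. Suppose that $(-1)^{j-1}B^{(j)}\ge0$ for $1\le j\le n$. In Faà di Bruno's formula for $B^{(n+1)}=(h\circ B)^{(n)}$, a term with $l$ blocks has sign $(-1)^l(-1)^{n-l}=(-1)^n$. By induction, $B'$ is completely monotone.

Bernstein's theorem gives $B'(t)=\int e^{-tz}\sigma(dz)$ for a nonnegative measure $\sigma$ on $[0,\infty)$. All moments of $\sigma$ are finite because $B$ is smooth at zero. As a formal series,

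$$Y(x)=\sigma(\{0\})\,x+\int_{z>0}(e^{zx}-1)\,z^{-1}\sigma(dz).$$

The new family is therefore admissible for $\mathcal G'$.

Its matrix $\Xi'$ differs from $\Xi$ only in row $\alpha$, where $\Xi'_{\alpha\alpha}=0$ and $\Xi'_{\alpha\gamma}=\Xi_{\alpha\gamma}/(1-p)$ for $\gamma\ne\alpha$. The positive vector $v=R\mathbf 1$ satisfies $\Xi v<v$, and hence $\Xi'v<v$. Thus $\rho(\Xi')<1$, and Theorem 3 applies. ∎

**Lemma 15** *Let $\mathcal G$ have only the two loops at $\alpha$, and let $\mathcal H$ have only $\alpha\leftrightarrow\alpha$. Then $\mathcal M_3(\mathcal G)=\mathcal M_3(\mathcal H)$.*

**Proof** The other coordinates only add linear terms to $F$, so we may assume $k=1$. Write $f_j=F^{(j)}(0)$. For a process with projection contained in $\mathcal G$, (5) gives $F=\psi_0\circ Y$, where

$$Y(0)=0,\qquad Y'=h(Y),\qquad h(y)=\frac{e^{\psi_\alpha(y)}}{1-(1+y)\psi_\alpha'(y)}.$$

The Taylor coefficients of $h$ are nonnegative. At zero we therefore have $Y''\ge0$ and $(\log Y')''=h''(Y)Y'\ge0$. By (2) and the Cauchy–Schwarz inequality, the first two derivatives of $\log\psi_0'$ are nonnegative at zero. Since $\log F'=\log\psi_0'(Y)+\log Y'$, it follows that $(\log F')''(0)\ge0$. That is, $f_2^2\le f_1f_3$.

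If $f_2>0$, put $z=f_3/f_2>0$. The series

$$(f_1-f_2^2/f_3)\,y+f_2z^{-2}(e^{zy}-1)$$

has derivatives $f_1,f_2,f_3$ at zero. Taking it as $\psi_0$, with $\psi_\alpha=0$, gives an admissible family for $\mathcal H$.

If $f_2=0$, then $\psi_0''(0)=0$ and $h'(0)=0$. Since $h'(0)\ge\psi_\alpha'(0)$, Equation (2) shows that $\psi_\alpha=0$ and that $\psi_0$ is linear. This family is already admissible for $\mathcal H$.

The reverse inclusion holds because $\mathcal H$ is a subgraph of $\mathcal G$. ∎

## Appendix B. Proofs

**Proof** [Theorem 8] Suppose that all bidirected edges are present. Then $L_r(0)$ contains every polynomial of degree at most $r$ without constant term. Taking $\psi=0$ in Theorem 7(a) produces every array $\kappa$, so there is no nonzero constraint.

*Upper bound.* Let $\alpha\ne\beta$ and $\alpha\not\leftrightarrow\beta$. Restrict $K(\theta(s))=\hat\psi_0(s)$ to $s=ue_\alpha+ve_\beta$. By (7), $\theta(s)=g(u)+h(v)$ with $g(0)=h(0)=0$, and

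$$K(g(u)+h(v))\ \text{ has no monomial }u^iv^j\text{ with }i,j\ge1.\tag{10}$$

The vectors $g'(0)$ and $h'(0)$ are rows $\alpha$ and $\beta$ of $I-\Xi$, so they are linearly independent. The diagonal of $I-\Xi$ is positive. We may therefore reparametrize $u$ and $v$ separately so that $g_\alpha(u)=u$ and $h_\beta(v)=v$. This preserves (10).

Through degree $r$, condition (10) involves only the coefficients of $g$ and $h$ of degree at most $r-1$. These are $2(k-1)(r-1)$ free parameters. For fixed values of them, $(u,v)\mapsto g(u)+h(v)$ is an immersion at zero. Composition with it maps the truncated series $K$ onto all truncated series in $(u,v)$ without constant term. Thus (10) imposes $r(r-1)/2$ independent linear conditions on $\kappa$.

For $r=4k-3$, we have $r(r-1)/2>2(k-1)(r-1)$. The arrays that satisfy (10) for some such $g,h$ then form a semialgebraic set of less than full dimension. This set contains $\mathcal M_r(\mathcal G)$ and lies in the zero set of a nonzero polynomial.

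*Lower bound.* Let $\mathcal G$ lack only $1\leftrightarrow2$, let $r=2k-1$, and discard all terms of degree above $r$. Write $u=s_1$, $v=s_2$ and $t=(s_3,\dots,s_k)$. Let $L$ be the span of the nonconstant monomials that are not divisible by $uv$.

The substitution $y=e^s-1$ and its inverse preserve the condition $\partial_1\partial_2=0$. In Theorem 7(a), the series $\hat\psi_0$ and the coordinates of $\theta(s)$ thus range freely over $L$, subject to invertibility of $\theta$. It suffices to find a point at which the map $(\theta,\hat\psi_0)\mapsto K=\hat\psi_0\circ\theta^{-1}$ has a surjective differential, since its image then contains an open set. Take

$$\theta(s)=s,\qquad\hat\psi_0=\tfrac12(u^2+v^2)+\sum_{j=3}^ks_j(u^{j-1}+v^{j-1}).$$

The image of the differential is $T=L+\sum_j(\partial_j\hat\psi_0)L$.

We show that every nonconstant monomial $u^iv^lt^m$ lies in $T$, by downward induction on $|m|$. Monomials of degree above $r$ are zero, and those with $il=0$ lie in $L$. By symmetry we may assume $1\le l\le i$, so $l\le k-1$. If $l\ge2$, then

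$$(\partial_{l+1}\hat\psi_0)\,u^it^m=u^{i+l}t^m+u^iv^lt^m,$$

and the first term on the right lies in $L$. If $l=1$, then $(\partial_2\hat\psi_0)u^it^m$ equals $u^ivt^m$ plus terms of higher degree in $t$, which lie in $T$ by induction. ∎

**Proof** [Proposition 9] We first construct constraints for a bow-free acyclic graph $\mathcal H$. Following the identification argument of Brito and Pearl (2002), we compute from $\Sigma$ a matrix $\Gamma^{\mathcal H}$ supported on the directed edges other than loops. Put $A=I-\Gamma^{\mathcal H}$ and proceed in topological order. If $P$ is the set of parents of $\beta$ other than $\beta$, row $\beta$ is defined by

$$(A\Sigma)_{PP}\,(\Gamma^{\mathcal H}_{\beta P})^T=(A\Sigma)_{P\beta},\quad\text{that is,}\quad(A\Sigma A^T)_{P\beta}=0.$$

Call $\Sigma$ *regular* if all these systems are nonsingular. For distinct $\alpha$ and $\beta$, define the rational functions

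$$X_{\alpha\beta}=(A\Sigma A^T)_{\alpha\beta},\qquad W_{\alpha\beta}=\frac{d}{d\tau}\Big|_{\tau=0}\Gamma^{\mathcal H}_{\beta\alpha}\Big(\Sigma+\tau\sum_\gamma A_{\alpha\gamma}\,\partial_\gamma\nabla^2K(0)\Big).$$

They involve cumulants of order at most three.

Consider a process with regular $\Sigma$ and projection contained in $\mathcal H$. Let $\Gamma(s)$ be as in the proof of Theorem 7(b). Since $\mathcal H$ is bow-free, (6) and (7) show that $\Gamma(s)$ solves the systems above for $\nabla^2K(\theta(s))$. Hence $\Gamma^{\mathcal H}(\nabla^2K(\theta(s)))=\Gamma(s)$ for small $s$. In particular, $X_{\alpha\beta}=0$ if $\alpha$ and $\beta$ are nonadjacent. If $\alpha\to\beta$, then

$$\Gamma(s)_{\beta\alpha}=\frac{\partial_\beta\hat\psi_\alpha(s)}{1-\partial_\beta\hat\psi_\beta(s)}$$

does not depend on $s_\alpha$, by (7). At zero, $\partial\theta_\gamma/\partial s_\alpha=(1-\Xi_{\alpha\alpha})A_{\alpha\gamma}$, so $W_{\alpha\beta}=0$.

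The regular matrices are those at which a certain polynomial is nonzero, namely the product of the numerators of the successive determinants. Multiplying by a high power of it turns these rational identities into polynomial constraints on all of $\mathcal M_3(\mathcal H)$. At regular points the polynomial and rational versions are equivalent.

Now suppose that $\mathcal G$ contains $\alpha\leftrightarrow\beta$ or $\beta\to\alpha$. In the first case, take unit observed baselines and one parentless hidden node with rate two and unit effects on $\alpha$ and $\beta$. In the second case, take $\mu_\beta=2$, unit baselines elsewhere, and $\Phi_{\alpha\beta}=1$. There are no other edges. In both cases (1) gives

$$\kappa_{\alpha\beta}=2,\qquad\kappa_{\alpha\alpha\beta}=4,\qquad\kappa_{\alpha\alpha}=5,\qquad\kappa_{\alpha\alpha\alpha}=11,$$

and $\nabla^2K(\theta)$ is diagonal apart from its $(\alpha,\beta)$ and $(\beta,\alpha)$ entries. Consider any positive definite matrix $\Sigma$ of this shape.

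If $\alpha$ and $\beta$ are nonadjacent in $\mathcal H$, then $\Sigma$ is regular and $\Gamma^{\mathcal H}=0$. Our process then has $X_{\alpha\beta}=2\ne0$.

If $\alpha\to\beta$ is in $\mathcal H$, the matrix with single entry $\Gamma_{\beta\alpha}=\Sigma_{\alpha\beta}/\Sigma_{\alpha\alpha}$ solves the systems. For this solution, $A\Sigma$ is triangular with positive diagonal, so $\Sigma$ is regular. Row $\alpha$ of $A$ is $e_\alpha^T$, and our process has

$$W_{\alpha\beta}=\frac{\kappa_{\alpha\alpha\beta}\kappa_{\alpha\alpha}-\kappa_{\alpha\beta}\kappa_{\alpha\alpha\alpha}}{\kappa_{\alpha\alpha}^2}=-\frac2{25}\ne0.$$

Thus, if $\mathcal G$ satisfies all constraints of $\mathcal H$ of order at most three, $\mathcal H$ contains $\alpha\leftrightarrow\beta$ or $\beta\to\alpha$. When $\mathcal G$ contains $\alpha\leftrightarrow\beta$, we may also exchange $\alpha$ and $\beta$, and acyclicity forces $\alpha\leftrightarrow\beta$ in $\mathcal H$. Graphs with the same constraints therefore have the same bidirected edges between distinct nodes. Being bow-free, they then have the same directed edges between distinct nodes. ∎

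**Proof** [Proposition 12] Let $\psi_a^+$ be $\psi_a$ without its linear terms, and put $\Psi=\sum_{a\in O_0}\lambda_a\psi_a^+$. By (5), $F(w)=\psi_0(y)$, where

$$y_\alpha=(1+w_\alpha)e^{\psi_\alpha(y)}-1.$$

By (8), $\nabla\psi_0(0)\cdot y=\sum_\alpha\lambda_\alpha\big(y_\alpha-\psi_\alpha(y)+\psi_\alpha^+(y)\big)$. Combining these identities gives

$$F(w)=\lambda\cdot w+\sum_{\alpha\in O}\lambda_\alpha\Big[w_\alpha\big(e^{\psi_\alpha(y)}-1\big)+e^{\psi_\alpha(y)}-1-\psi_\alpha(y)\Big]+\Psi(y).\tag{11}$$

Define

$$J(w)=\sum_{\alpha\in O}\lambda_\alpha w_\alpha\psi_\alpha(w)+\Psi(w),$$

and let subscripts on $J$ and $\Psi$ denote derivatives at zero.

The series $y_\alpha(w)=E\prod_\beta(1+w_\beta)^{(S_\alpha)_\beta}-1$ dominates $w_\alpha$ coefficientwise, and every $\psi_a$ has nonnegative coefficients. Thus (11) gives $0\le J_m\le f_m$ for $|m|\ge2$. It follows that the derivatives at zero of $\Psi$ and of the $\psi_\alpha$, of orders one to four, are at most $2\varepsilon$. For the first derivatives of $\psi_\alpha$, this uses $\lambda_\alpha\Xi_{\beta\alpha}\le J_{\alpha\beta}$.

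The coefficients of $y(w)$ through degree four are rational functions of these derivatives. They are regular at $\psi=0$, where $y=w$. For small $\varepsilon_0$, we therefore have $y=w+O(\varepsilon)$ through degree four. Substitution in (11) gives

$$J_m\le f_m\le J_m+c\varepsilon^2\qquad(2\le|m|\le4),\tag{12}$$

with constants that depend only on $k$. It remains to bound $J_m$ in each case.

(a) No monomial of any $\psi_a$ contains both $y_\alpha$ and $y_\beta$. Hence $J_{\alpha\alpha\beta}=\lambda_\beta\,\partial_\alpha^2\psi_\beta(0)\le\Psi_{\alpha\alpha}\le f_{\alpha\alpha}$.

(b) Every $\psi_a$ satisfies $\partial_\alpha^2\psi_a=0$, so $J_{\alpha\alpha\alpha}=0$.

(c) The series $\psi_\alpha$ does not involve $y_\alpha$. Hence $J_{\alpha\alpha}$, $J_{\alpha\alpha\alpha}$ and $J_{\alpha\alpha\alpha\alpha}$ are the second, third and fourth moments of $z_\alpha$ under $\sum_a\lambda_a\nu_a$. The Cauchy–Schwarz inequality gives $J_{\alpha\alpha\alpha}^2\le J_{\alpha\alpha}J_{\alpha\alpha\alpha\alpha}$.

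(d) The moments in (c) vanish, so $J_{\alpha\alpha}=0$.

All four claims now follow from (12). ∎
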